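# Minimax Variational Regret in Every Infinite-Dimensional Banach Space

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study online convex optimization with bounded smooth losses and one exact gradient per round, queried at a point of the learner's choice. The functional variation of the losses is at most $V$, where $1\le V\le T$. On the unit ball of any infinite-dimensional Banach space, we show that the minimax *static* regret is $\sqrt V\,T^{1/2-1/q}$ and the minimax *dynamic* regret is $V(T/V)^{1/(2+2/q)}$, both up to factors $T^{o(1)}$. Here $q\in[2,\infty]$ is the uniform convexity index of the space. In particular, the exponent in the unaccelerated dynamic regret $\sqrt{TV}$ can be improved if and only if the space is superreflexive. The dynamic rate is attained by an accelerated cutting method that needs neither $V$ nor a mirror map. The same method is optimal up to logarithms on the $\ell_1$ ball with Euclidean smoothness, where the dimension-free rate is $T^{1/4}V^{3/4}$. The lower bounds hold for randomized learners. We limit gradient queries only, not computation.

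## 1 Introduction

Yang [18] asked whether Nesterov's acceleration improves regret when the losses change slowly in value. He worked in an arbitrary norm and analyzed an online accelerated gradient method, aiming at static regret of order $\sqrt V$ for functional variation $V$. With the step size that his theorem requires, the bound is $O(V+\sqrt{RV})$, where $R$ bounds the Bregman divergence of a strongly convex mirror map. This is linear in $V$ for large $V$, and in many norms $R$ grows polynomially with the dimension. His analysis leaves open what the optimal regret is, and in which norms acceleration helps.

Most other work on functional variation is Euclidean or assumes full information. Besbes, Gur and Zeevi [1] determined the dynamic regret under noisy gradients. Wan, Zhang and Song [17] obtained dynamic regret $O(\sqrt{TV})$ for smooth losses without acceleration. If each loss is revealed entirely, regret $O(V)$ is possible [3]. Madden, Becker and Dall'Anese [12] studied accelerated tracking of strongly convex losses. Closest to our subject, Kamijima, Marumo and Takeda [9] recently gave per-round guarantees for an accelerated proximal method without strong convexity. For general norms, Srebro, Sridharan and Tewari [16] showed that martingale geometry determines the worst-case regret for Lipschitz losses. Their lower bounds use linear losses, which a single gradient identifies, so they do not measure the cost of limited queries.

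In this paper we determine the exponents of both regrets on the unit ball of every infinite-dimensional Banach space.

- For static regret the dependence on $V$ is always $\sqrt V$, but it comes with the factor $T^{1/2-1/q}$. Yang's momentum is optimal for small $V$, and optimism is optimal for large $V$.
- For dynamic regret we give one method for all bounded convex domains and all Hölder exponents. Its exponent is optimal on every such unit ball.

The main step in the lower bounds turns martingales in the dual space into chains of linear functionals that queries can uncover only one at a time. Raising and lowering these functionals then keeps the problem hard at a small cost in variation.

## 2 Preliminaries and Notations

Let $X$ be a real Banach space with norm $\|\cdot\|$, closed unit ball $B_X$ and dual norm $\|\cdot\|_*$. In round $t=1,\dots,T$, where $T\ge2$, the learner chooses an action $x_t\in\Omega$ and a query $y_t\in\Omega$. It suffers $f_t(x_t)$ and observes only $\nabla f_t(y_t)\in X^*$. This is the model of [18]. The static and dynamic regrets are

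$$\mathcal R_T^s=\sum_{t=1}^Tf_t(x_t)-\inf_{u\in\Omega}\sum_{t=1}^Tf_t(u),\qquad \mathcal R_T^d=\sum_{t=1}^T\Big(f_t(x_t)-\inf_{u\in\Omega}f_t(u)\Big).$$

The functional variation is

$$V_T^f=\sum_{t=1}^{T-1}\delta_t,\qquad \delta_t=\sup_{x\in\Omega}|f_{t+1}(x)-f_t(x)|.$$

We normalize the radius, the range of the losses and the smoothness constant to one.

**Assumption 1.** The set $\Omega\subseteq B_X$ is closed and convex and has more than one point.

**Assumption 2.** Every loss satisfies $0\le f_t\le1$ on $\Omega$.

**Assumption 3.** Every loss is convex, $\nabla f_t(x)$ is a subgradient at $x$, and for some $\nu\in[0,1]$,

$$\|\nabla f_t(x)-\nabla f_t(y)\|_*\le\|x-y\|^\nu\qquad(x,y\in\Omega).$$

Smooth losses have $\nu=1$, and $\nu=0$ covers nonsmooth Lipschitz losses. Assumption 3 gives

$$0\le f_t(y)-f_t(x)-\langle\nabla f_t(x),y-x\rangle\le\|y-x\|^{1+\nu}.\tag{1}$$

For $1\le V\le T$, let $\mathfrak R^s(T,V)$ and $\mathfrak R^d(T,V)$ be the minimax expected regrets. The infimum is over randomized learners, and the supremum is over fixed loss sequences that satisfy the assumptions and have $V_T^f\le V$.

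The *convexity index* $q_X$ is the infimum of those $q\ge2$ for which $X$ has an equivalent norm with modulus of convexity of power type $q$. If there is none, $q_X=\infty$. The index is finite exactly when $X$ is superreflexive [14]. It equals $\max\{p,2\}$ for $\ell_p$ with $1<p<\infty$, where the infimum is attained. It is infinite for $\ell_1$ and $\ell_\infty$.

Suppose such a norm exists for a given $q$, as it does for every $q>q_X$. A multiple $\omega$ of its $q$-th power satisfies

$$\omega\Big(\frac{x+y}2\Big)\le\frac{\omega(x)+\omega(y)}2-\frac{\|x-y\|^q}2,$$

and $0\le\omega\le R$ on $B_X$ for some $R=R(X,q)$. For $a\in X^*$ and $\mu>0$, the function $\Phi=\langle a,\cdot\rangle+\mu\omega$ has a minimizer $z$ on any nonempty closed convex $Q\subseteq\Omega$. Comparing $z$ with $(z+u)/2$ gives

$$\Phi(u)\ge\Phi(z)+\mu\|u-z\|^q\qquad(u\in Q).\tag{2}$$

We write $C,c$ for positive absolute constants and put

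$$\alpha(q)=\frac1{(1+\nu)(1+1/q)}.$$

| Regret type | Reference | Bound | Setting |
|---|---|---|---|
| static | [18] | $O(V+\sqrt{RV})$ | smooth, strongly convex mirror map |
| static | Theorem 4 | $\sqrt V\,T^{1/2-1/q_X+o(1)}$, tight | smooth, any unit ball |
| dynamic | [1] | $O(T^{2/3}V^{1/3})$ | Lipschitz, Euclidean |
| dynamic | [17] | $O(\sqrt{TV})$ | smooth, Euclidean |
| dynamic | Theorem 5 | $V(T/V)^{\alpha(q_X)}T^{o(1)}$, tight | any $\nu$, any unit ball |
| dynamic | Theorem 6 | $V(T/V)^{\alpha(p)}$, tight up to logarithms | any $\nu$, $\ell_p$ ball in $\ell_2$, $1\le p\le2$ |

Table 1: Regret under functional variation $V$ with one gradient per round. Tightness refers to infinite-dimensional spaces.

## 3 Online Accelerated Methods in a Normed Space

We first define two widths of the domain and describe the method for dynamic regret. We then state and prove the regret bounds.

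### 3.1 Two Widths of the Domain

The *cutting game* with margin $\rho$ starts from $Q_0=\Omega$. In step $i$ a player names $z_i\in\Omega$. An opponent must answer with a nonempty closed convex set $Q_i\subseteq Q_{i-1}$ at distance at least $\rho$ from $z_i$. This is a variant of nested convex body chasing [2].

The **cutting width** $\rho_k$ is the infimum of the margins for which the player can prevent $k$ answers. We have $0<\rho_k\le2$, because $\Omega$ contains a segment and has diameter at most 2.

A *$(k,\lambda,\xi)$-chain* is a random tuple $(b_1,\dots,b_k,u)$ taking finitely many values, with $b_i\in X^*$ and $u\in\Omega$, such that for every $i$:

- $\|b_i\|_*\le1$ and $\langle b_i,u\rangle\ge\lambda$ always;
- $\mathbb E\langle b_i,y\rangle^2\le\xi$ whenever $y\in\Omega$ is a function of $b_1,\dots,b_{i-1}$.

The **hidden width** $\lambda_k$ is the supremum of those $\lambda\ge0$ for which such chains exist for all $\xi>0$. Both widths are nonincreasing in $k$.

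### 3.2 Online Accelerated Cutting Method

The method keeps Nesterov's coupling $y=\tau z+(1-\tau)x$, but takes $z$ from the cutting game. It is related to Lan's accelerated level method [10], which uses function values of a fixed objective. We compare points by the following gradient-only routine.

**Merge$(a,b)$.** Let $v(s)=(1-s)a+sb$ and start with $[s_-,s_+]=[0,1]$. Repeat $m$ times: query the gradient $g$ at $v(s)$ for the midpoint $s$, then set $s_-=s$ if $\langle g,b-a\rangle\le0$ and $s_+=s$ otherwise. Return $v(s_+)$ if $s_-<1/2$, and $v(s_-)$ otherwise.

Let $n=\lceil\log_2T\rceil$ and $J=n+2$.

---

**Algorithm 1: Online Accelerated Cutting Method**

*A run at scale $k$.* Set $\tau=1/(2k)$ and $\rho=2\rho_k$. Fix a strategy that prevents $k$ answers at margin $\rho$. Choose any $v\in\Omega$. For $\eta=1,\frac12,\dots,2^{-n}$, perform the following *stage*, and finally output $v$.

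1. Set $x=v$ and $Q=\Omega$. Start a new cutting game, and let $z$ be the player's point.
2. Make $17k$ *attempts*, stopping early if $Q$ becomes empty. In an attempt, set $w_0=z$ and do the following for $j=0,\dots,J-1$.
   - Query the gradient $g_j$ at $y_j=\tau w_j+(1-\tau)x$.
   - Let $\mathcal H_j=\{w\in\Omega:\langle g_j,w-y_j\rangle\le-\eta\}$.
   - If $\mathcal H_j$ has a point within distance $\rho$ of $z$, call it $w_{j+1}$.
   - Otherwise the attempt *fails* and ends. Replace $Q$ by $Q\cap\mathcal H_j$. If this is nonempty, give it to the player as an answer and obtain a new $z$.

   If the attempt does not fail, replace $x$ by $y_J=\tau w_J+(1-\tau)x$.
3. Merge into $v$, one at a time, the point $x$ and every point queried in step 2.

*Schedule.* Keep one copy for each scale $k=1,2,4,\dots,2^n$. Each copy performs runs one after another, and the copies share the queries of the odd rounds cyclically. The queries of the even rounds are used in repeated *cycles*, each of which merges the latest outputs of all copies. In every round, play the result of the last completed cycle. Use an arbitrary point of $\Omega$ for any output that is not yet available.

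---

We choose $m=O(\log T)$ so that $2^{1-m}$ times the number of merges in any one run or cycle is at most $1/(4T)$. The algorithm depends only on $\Omega$, the norm and $T$.

### 3.3 Variational Regret Bounds

In the first two theorems, $o(1)$ tends to zero as $T\to\infty$ for fixed $X$, uniformly over $1\le V\le T$.

**Theorem 4.** (Minimax Static Regret) *Let $X$ be infinite-dimensional, $\Omega=B_X$ and $\nu=1$. Then*

$$\mathfrak R^s(T,V)=\sqrt V\;T^{1/2-1/q_X+o(1)}.$$

*The upper bound is attained by a deterministic learner that is given $V$.*

**Theorem 5.** (Minimax Dynamic Regret) *Let $X$ be infinite-dimensional, $\Omega=B_X$ and $\nu\in[0,1]$. Then*

$$\mathfrak R^d(T,V)=V\,(T/V)^{\alpha(q_X)}\,T^{o(1)}.$$

*The upper bound is attained by Algorithm 1, which is given neither $V$ nor $\nu$.*

For $X=\ell_p$ with $1<p<\infty$, both theorems hold with polylogarithmic factors in place of $T^{o(1)}$. For smooth losses, the dynamic rate runs from $T^{1/3}V^{2/3}$ at $q_X=2$ to $\sqrt{TV}$ at $q_X=\infty$. Domains smaller than a ball can be easier still.

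**Theorem 6.** (General Domains) *Under Assumptions 1–3, for every $1\le k\le T$, Algorithm 1 satisfies*

$$\mathcal R_T^d\le48\,T\,\frac{\rho_k^{1+\nu}}{k^\nu}+Ck\,(1+V_T^f)\log^4T,\tag{3}$$

*and*

$$\mathfrak R^d(T,V)\ge\frac c{\log T}\min\Big\{T\,\frac{\lambda_k^{1+\nu}}{k^\nu},\;kV\Big\}.\tag{4}$$

*If $X=\ell_2$ and $\Omega=\{x:\|x\|_p\le1\}$ with $1\le p\le2$, then $\mathfrak R^d(T,V)$ equals $V(T/V)^{\alpha(p)}$ up to polylogarithmic factors in $T$.*

Bound (3) applies in finite dimension too. The lower bounds concern dimension-free rates, since $\lambda_k=0$ in any fixed finite dimension. They remain valid if a query also returns $f_t(y_t)$.

The offline complexity of $\ell_p$ balls under a mismatched norm was posed by Guzmán [7]. We recall 2026 preprints of Martínez-Rubio, Bullins, Guzmán and Molina that treat it by level methods and nested chasing. We do not use them, and we claim no new offline rate.

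The proofs rest on six lemmas. For the first, define

$$F_t=f_t-\sum_{s<t}\delta_s.$$

These functions have the same gradients as the losses, and $F_{t+1}\le F_t$ everywhere. The *value* of a point means its value under the current $F_t$, so the value of a fixed point never increases. Write $\varepsilon_k=\rho_k^{1+\nu}/k^\nu$.

**Lemma 1.** *(a) The value of the output of Merge exceeds the smaller initial value of its inputs by at most $2^{1-m}$.*

*(b) If a run at scale $k$ starts in round $t_0$, then for every $u\in\Omega$ its output has value at most $F_{t_0}(u)+48\varepsilon_k+7/(4T)$.*

*Proof of Lemma 1.* (a) When $s_-$ is moved in round $t$, convexity gives $F_t(v(s_-))\le F_t(a)$. When $s_+$ is moved, it gives $F_t(v(s_+))\le F_t(b)$. So the final values of $v(s_-)$ and $v(s_+)$ are at most the initial values of $a$ and $b$, respectively. If $s_-<1/2$, convexity and Assumption 2 give

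$$F_t(v(s_+))\le F_t(v(s_-))+\frac{s_+-s_-}{1-s_-}\le F_t(v(s_-))+2^{1-m}.$$

The other case is symmetric.

(b) Consider an attempt that does not fail, in a stage with $\eta\ge16\varepsilon_k$. Let $F$ be the function current at query $j$. Since $\|y_{j+1}-y_j\|\le2\tau\rho=2\rho_k/k$, inequality (1) gives

$$\begin{aligned}F(y_{j+1})&\le F(y_j)+(1-\tau)\langle g_j,x-y_j\rangle+\tau\langle g_j,w_{j+1}-y_j\rangle+8\tau\varepsilon_k\\&\le(1-\tau)F(x)+\tau F(y_j)-\tau\eta/2.\end{aligned}$$

Let $h_j$ be the value of $y_j$ when it is queried, minus the value of $x$ at the attempt's first query. For $j=J$, take the value of $y_J$ at the end of the attempt. Then $h_0\le\tau$ and $h_{j+1}\le\tau(h_j-\eta/2)$. Because $\tau^J\le\eta/4$,

$$h_J\le\tau(\tau^J-\eta/2)\le-\tau\eta/4.$$

Thus each such attempt lowers the value of $x$ by at least $\tau\eta/4$.

Put $\theta=F_{t_0}(u)$, and suppose the stage starts with $v$ of value at most $\theta+3\eta$. There are two cases.

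- If $Q$ becomes empty, some query has $\langle g_j,u-y_j\rangle>-\eta$. By convexity, $y_j$ then has value below $\theta+\eta$.
- Otherwise every failure gives a legal answer in the cutting game, so there are fewer than $k$ failures. At least $16k$ attempts succeed, and $x$ ends with value at most $\theta+3\eta-4k\tau\eta=\theta+\eta$.

The merge errors total at most $1/(4T)\le\eta/2$. Hence $v$ ends the stage with value at most $\theta+3\eta/2$, which is the hypothesis for the next stage. The hypothesis holds for $\eta=1$ by Assumption 2.

If $16\varepsilon_k>1$, the claim follows from Assumption 2. Otherwise the last stage with $\eta\ge16\varepsilon_k$ has $\eta\le\max\{32\varepsilon_k,1/T\}$. Later stages add at most $1/(4T)$ to the value of $v$. ∎

The next lemma uses Yang's analysis for small $V$, with a uniformly convex regularizer as in offline acceleration [5]. For large $V$ it uses optimistic updates [4, 15] and a Landau–Kolmogorov inequality.

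**Lemma 2.** *Let $\Omega=B_X$ and $\nu=1$, and let $\omega,q,R$ be as in (2). A deterministic learner that is given $V\ge\max\{1,V_T^f\}$ can ensure $\mathcal R_T^s\le C(R+1)\sqrt V\,T^{1/2-1/q}$.*

*Proof of Lemma 2.* Put $H=T^{1-2/q}$ and $\tau=\sqrt{V/H}$. Comparing $s$ with $T^{-1/q}$ shows that

$$s^2\le Hs^q+H/T\qquad(s\ge0).\tag{5}$$

Let $g_t$ be the observed gradient, let $\Phi_t=\langle\sum_{s<t}g_s,\cdot\rangle+\mu\omega$, and let $z_t$ minimize $\Phi_t$ on $\Omega$. Fix $u\in\Omega$.

*Case $\tau\le1$.* Take $\mu=\tau H$, $x_1=z_1$ and

$$y_t=\tau z_t+(1-\tau)x_t,\qquad x_{t+1}=\tau z_{t+1}+(1-\tau)x_t.$$

Let $s_t=\|z_{t+1}-z_t\|$. By (2), $\Phi_{t+1}(z_{t+1})\ge\Phi_t(z_t)+\langle g_t,z_{t+1}\rangle+\mu s_t^q$, so

$$\sum_t\langle g_t,z_{t+1}-u\rangle\le\mu R-\mu\sum_ts_t^q.$$

Applying (1) at $y_t$ gives

$$f_t(x_t)-f_t(u)\le\frac{f_t(x_t)-f_t(x_{t+1})}\tau+\langle g_t,z_{t+1}-u\rangle+\tau s_t^2.$$

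The numerators sum to at most $1+V\le2V$. By (5), the regret is at most $2V/\tau+\tau H(R+1)=(R+3)\sqrt{VH}$.

*Case $\tau>1$.* Take $\mu=3\tau H$, and set $f_0=0$, $g_0=0$, $\delta_0=1$ and $x_0=z_1$. Play and query the minimizer $x_t$ of $\Phi_t+\langle g_{t-1},\cdot\rangle$ on $\Omega$. Let $a_t=\|x_t-z_{t+1}\|$ and $e_t=\|x_t-z_t\|$. Applying (2) at $x_t$ and at $z_t$, and summing, gives

$$\sum_t\langle g_t,x_t-u\rangle\le\mu R+\sum_t\big(\|g_t-g_{t-1}\|_*\,a_t-\mu a_t^q-\mu e_t^q\big).$$

Let $h=f_t-f_{t-1}$. For $x,w\in B_X$ and $0<s\le1$, apply (1) to both losses between $x$ and $x+s(w-x)$. This gives

$$|\langle\nabla h(x),w-x\rangle|\le2\delta_{t-1}/s+4s.$$

Using both $w$ and $-w$, and letting $s\to\sqrt{\delta_{t-1}}/2$, we get $\|\nabla h(x)\|_*\le6\sqrt{\delta_{t-1}}$. Hence $\|g_t-g_{t-1}\|_*\le e_t+a_{t-1}+6\sqrt{\delta_{t-1}}$. Young's inequality now gives

$$\sum_t\|g_t-g_{t-1}\|_*\,a_t\le\frac{18V}\tau+3\tau\sum_t(a_t^2+e_t^2).$$

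By (5), the regret is at most $18V/\tau+3\tau H(R+2)=(3R+24)\sqrt{VH}$. ∎

The lower bounds build on staggered maxima of linear functions [13], their local smoothing [8], and their randomization [6]. We smooth in the space of indices, so no smoothness of the norm is needed. Let $\Lambda=e^2\log(e(T+1))$. The next lemma is proved in Appendix A.

**Lemma 3.** *For each $r>0$ there is a convex differentiable $S:\mathbb R^{T+1}\to\mathbb R$ with the following properties.*

1. *$\nabla S(p)$ is a probability vector, and $\|\nabla S(p)-\nabla S(p')\|_1\le(\Lambda/r)\|p-p'\|_\infty$.*
2. *$\max_ip_i-r/2\le S(p)\le\max_ip_i$.*
3. *$S(p)$ and $\nabla S(p)$ are determined by the indices and values of the entries within $r$ of the maximum. If there is only one such entry, then $S(p)=\max_ip_i-r/2$.*

**Lemma 4.** *Inequality (4) holds. Moreover, for $\nu=1$,*

$$\mathfrak R^s(T,V)\ge\frac{c\,\lambda_T\sqrt{TV}}{\log T}.\tag{6}$$

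*Proof of Lemma 4.* Given $b_1,\dots,b_T$ of dual norm at most one and offsets $c_{t,i}\in[0,3]$, define

$$p_{t,0}(x)=0,\qquad p_{t,i}(x)=c_{t,i}-\langle b_i,x\rangle,\qquad f_t(x)=A\big(S(p_t(x))+r/2\big).$$

Suppose $r\le1$ and $0<A\le r^\nu/\Lambda$. Then $0\le f_t\le4.5A\le1$, and

$$\|\nabla f_t(x)-\nabla f_t(y)\|_*\le A\min\{2,\Lambda\|x-y\|/r\}\le\|x-y\|^\nu.$$

So Assumptions 2 and 3 hold. Every functional is present in every round, and only the offsets change. Therefore

$$\delta_t\le A\max_i|c_{t+1,i}-c_{t,i}|.\tag{7}$$

*Dynamic regret.* We may assume $\lambda_k>0$. Fix $0<\lambda<\lambda_k$ and divide time into phases of length $k$, the last possibly shorter. For each phase $j$, draw an independent $(k,\lambda,\xi)$-chain. It supplies the functionals $b_i$ whose indices lie in that phase, and a point $u_j$.

Let $r=\lambda/(16k)$. If $i$ is the $l$-th index of the phase containing $t$, set $c_{t,i}=\lambda-4rl$. Set all other offsets to zero. With

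$$A=\min\{r^\nu/\Lambda,\;kV/(T\lambda)\},$$

inequality (7) gives $V_T^f\le A\lambda T/k\le V$.

Fix the learner's random seed. Consider an ideal interaction in which the query of round $t$ is answered using only the entries $0,\dots,t$ of $p_t$. There, $x_t$ and $y_t$ are functions of $b_1,\dots,b_{t-1}$. Also, $u_j$ is independent of the other phases. By Chebyshev's inequality, with probability at least $1-3T^2\xi/r^2$,

$$|\langle b_i,x_t\rangle|,\ |\langle b_i,y_t\rangle|\le r\quad(i\ge t),\qquad|\langle b_i,u_j\rangle|\le r\quad(i\text{ outside phase }j).$$

For $i>t$ we have $c_{t,i}\le c_{t,t}-4r$. On this event, therefore, $p_{t,i}(y_t)\le p_{t,t}(y_t)-2r$. By Lemma 3 and induction on $t$, the ideal and real interactions coincide.

On the same event, for $t$ in phase $j$,

$$S(p_t(x_t))\ge3\lambda/4-3r/2,\qquad S(p_t(u_j))\le r.$$

Each round thus contributes at least $A\lambda/2$ to the regret against the points $u_j$. The regret is always at least $-T$. Averaging over the seed and letting $\xi\to0$ gives the lower bound

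$$\frac{A\lambda T}2\ge\frac1{32\Lambda}\min\Big\{\frac{T\lambda^{1+\nu}}{k^\nu},\;kV\Big\}.\tag{8}$$

Letting $\lambda\to\lambda_k$ proves (4).

*Static regret.* We may assume $\lambda_T>0$. Fix $0<\lambda<\lambda_T$ and take all the functionals from a single $(T,\lambda,\xi)$-chain with point $u$.

First let $V\le T\lambda^2$. Use the same offsets with $k=\lceil\lambda\sqrt{T/V}\rceil$. Now $S(p_t(u))\le0$ in all rounds, so (8) bounds the static regret from below. For $\nu=1$ it is at least $\lambda\sqrt{TV}/(64\Lambda)$.

Now let $V>T\lambda^2$. Take $r=\sqrt{V/T}\in[\lambda,1]$ and $A=r/\Lambda$. Set $c_{t,t}=3r$ and all other offsets to zero. By (7), $V_T^f\le3Tr^2/\Lambda\le V$.

In the ideal interaction, $|\langle b_i,x_t\rangle|$ and $|\langle b_i,y_t\rangle|$ are at most $\lambda/2$ for all $i\ge t$, with probability tending to one as $\xi\to0$. On this event the entries $i>t$ again lie at least $2r$ below entry $t$, so the two interactions coincide. By Lemma 3 and the monotonicity of $S$,

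$$S(p_t(x_t))\ge3r-\frac\lambda2-\frac r2,\qquad S(p_t(u))\le S(0,\dots,0,3r-\lambda,0,\dots,0)=3r-\lambda-\frac r2.$$

The minimax regret is therefore at least $TA\lambda/2=\lambda\sqrt{TV}/(2\Lambda)$. ∎

It remains to compute the widths. A *dyadic martingale of length $N$* is a process $Z_t=\sum_{s\le t}\sigma_sa_s(\sigma_1,\dots,\sigma_{s-1})$ in $X^*$, for $t\le N$, where the $\sigma_s$ are independent uniform signs and $\|a_s\|_*\le1$. We use the following consequence of Pisier's renorming theorem [14, Section 3]; see also [16].

> **Pisier's theorem.** Let $2\le q<\infty$. If $(\mathbb E\|Z_N\|_*^2)^{1/2}=O(N^{1-1/q})$ uniformly over dyadic martingales, then $q_X\le q$.

**Lemma 5.** *Let $X$ be infinite-dimensional and $\Omega=B_X$. Then $\frac12k^{-1/2}\le\lambda_k\le\rho_k$, and $\rho_k\le(R/k)^{1/q}$ whenever (2) is available with exponent $q$. Moreover, both $\lambda_k$ and $\rho_k$ equal $k^{-1/q_X+o(1)}$ as $k\to\infty$.*

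*Proof of Lemma 5.* **Upper bounds.** Let the player name the minimizer of $\omega$ on the current set. By (2), each answer raises this minimum by at least $\rho^q$. So $k$ answers force $k\rho^q\le R$.

Next let $0<\rho<\lambda<\lambda_k$. Against any strategy, the opponent can draw a chain and propose $Q_i=\{x\in\Omega:\langle b_j,x\rangle\ge\lambda\text{ for }j\le i\}$. Then $z_i$ is a function of $b_1,\dots,b_{i-1}$, defined arbitrarily after an illegal proposal. For small $\xi$, with positive probability $\langle b_i,z_i\rangle\le\lambda-\rho$ for all $i$, and all $k$ answers are legal. Hence $\lambda_k\le\rho_k$.

**The bound $k^{-1/2}$.** By Dvoretzky's theorem, for every $m$ there are $e_1,\dots,e_{km}\in X^*$ with $\frac12\|c\|_2\le\|\sum c_je_j\|_*\le\|c\|_2$ for all coefficient vectors $c$. Split them into $k$ groups of size $m$, and draw $b_i$ independently and uniformly from group $i$.

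For $y\in B_X$ we have $\sum_j\langle e_j,y\rangle^2\le1$, so $\mathbb E\langle b_i,y\rangle^2\le1/m$. Every convex combination of the $b_i$ has norm at least $\frac12k^{-1/2}$. The minimax theorem gives $\sup_{u\in B_X}\min_i\langle b_i,u\rangle\ge\frac12k^{-1/2}$. This proves the bound and settles the case $q_X=2$.

From now on let $q_X>2$, and fix $1/2<\beta<1-1/q_X$.

**Choosing a scale.** Let $M_N$ be the supremum of $\mathbb E\|Z_N\|_*$ over dyadic martingales. It is nondecreasing, and $M_1=1$. By Doob's inequality, a martingale of length $N$ leaves the ball of radius $2M_N$ with probability at most $1/2$. At its first exit its norm is at most $3M_N$. Restarting at successive exits gives

$$\mathbb P(\|Z_N\|_*>3jM_N)\le2^{-j}\qquad(j=1,2,\dots).\tag{9}$$

In particular $\mathbb E\|Z_N\|_*^2\le CM_N^2$. By Pisier's theorem, $M_N/N^\beta$ is unbounded.

Fix an integer $K\ge2$. By monotonicity, the sequence $M_{K^j}/K^{j\beta}$ is also unbounded, so it has infinitely many record values. Consequently there are arbitrarily large $m$ for which

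$$W:=M_{Km}/K^\beta\ge\max\{M_m,\;m^\beta\}.$$

**Extracting a chain.** For such an $m$, take a martingale with $\mathbb E\|Z_{Km}\|_*\ge M_{Km}/2$. By the Paley–Zygmund inequality, $\|Z_{Km}\|_*>K^\beta W/4$ with probability at least an absolute constant $c_0\in(0,1)$. Put $h=3\lceil\log_2(2K/c_0)\rceil$ and

$$b_i=\frac{Z_{im}-Z_{(i-1)m}}{hW}\qquad(i=1,\dots,K).$$

Apply (9) to each block. With probability at least $c_0/2$, all $\|b_i\|_*\le1$ and some $u\in B_X$ has $\sum_i\langle b_i,u\rangle\ge K^\beta/(4h)$. Define

$$\Gamma=\frac{K^\beta}{4h(1+\log K)}.$$

On this event, for some $j$, the $j$-th largest of the numbers $\langle b_i,u\rangle$ is at least $\Gamma/j$. Otherwise their sum would be less than $\Gamma(1+\log K)$.

There are fewer than $2^K$ nonempty subsets of $\{1,\dots,K\}$. So there are a fixed nonempty subset $G$ and an event $E$ of probability at least $c_02^{-K-1}$ on which

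$$\|b_i\|_*\le1\quad\text{and}\quad\langle b_i,u\rangle\ge\Gamma/|G|\qquad(i\in G).$$

The same $G$ works for arbitrarily large $m$.

If $y\in B_X$ is a function of the blocks before block $i$, then $\langle b_i,y\rangle$ is a sum of $m$ scalar martingale differences, each at most $1/(hW)$ in absolute value. Hence

$$\mathbb E\big[\langle b_i,y\rangle^2\mid E\big]\le\frac{2^{K+1}}{c_0}\cdot\frac m{W^2}\le\frac{2^{K+1}}{c_0}\,m^{1-2\beta}.$$

This tends to zero as $m\to\infty$ with $K$ fixed. Conditioned on $E$, the tuple $((b_i)_{i\in G},u)$ is therefore a chain with arbitrarily small $\xi$. We conclude that

$$\lambda_{|G|}\ge\Gamma/|G|\ge\Gamma/K.\tag{10}$$

**Reaching every length.** If $q_X<\infty$, choose $\beta'\in(1-1/q_X,1)$. Otherwise let $\beta'=1$. By (10) and the upper bounds,

$$\Gamma\le|G|\,\rho_{|G|}=O(|G|^{\beta'}).$$

Take $\gamma>\beta'/\beta$ and $K=\lceil k^\gamma\rceil$. Since $\Gamma=K^{\beta-o(1)}$, we have $|G|\ge k$ for all large $k$. Then (10) gives $\lambda_k\ge k^{-\gamma(1-\beta)-o(1)}$. Finally let $\beta$ and $\beta'$ tend to $1-1/q_X$, and $\gamma$ to 1. ∎

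The last lemma is proved in Appendix B.

**Lemma 6.** *Let $X=\ell_2$ and $\Omega=\{x:\|x\|_p\le1\}$ with $1\le p\le2$. Then $\lambda_k\ge k^{-1/p}$ and $\rho_k\le Ck^{-1/p}\log(2k)$.*

*Proof of Theorem 6.* Since $\varepsilon_k$ is nonincreasing, it suffices to prove (3) after rounding $k$ up to a power of two. A run at scale $k$ uses $O(k\log^3T)$ queries, and so takes $O(k\log^4T)$ rounds. A cycle takes $O(\log^2T)$ rounds. Hence, for some $N=O(k\log^4T)$, every action $x_t$ with $t>N$ was merged from the output of a run at scale $k$ that started in round $t-N$ or later. By Lemma 1, for all $u\in\Omega$,

$$F_t(x_t)\le F_{t-N}(u)+48\varepsilon_k+2/T.$$

Since $F_s-F_{s+1}\le2\delta_s$, we obtain the per-round guarantee

$$f_t(x_t)-\inf_\Omega f_t\le48\varepsilon_k+\frac2T+2\sum_{s=t-N}^{t-1}\delta_s.$$

Summing, and bounding each of the first $N$ rounds by one, proves (3). Lemma 4 gives (4).

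For the $\ell_p$ ball, take $k=\lceil(T/V)^{\alpha(p)}\rceil$. Then both $Tk^{-\nu-(1+\nu)/p}$ and $kV$ are within constant factors of $V(T/V)^{\alpha(p)}$. Lemma 6, (3) and (4) finish the proof. ∎

*Proof of Theorem 5.* Take $k=\lceil(T/V)^{\alpha(q_X)}\rceil\le T$ in (3) and (4). By Lemma 5, both widths equal $k^{-1/q_X}$ up to factors $T^{o(1)}$, uniformly over $k\le T$. Both bounds are then $V(T/V)^{\alpha(q_X)}T^{o(1)}$. ∎

*Proof of Theorem 4.* The lower bound follows from (6) and Lemma 5. If $q_X<\infty$, apply Lemma 2 with $q>q_X$ arbitrarily close to $q_X$. If $q_X=\infty$, use $\mathcal R_T^s\le\mathcal R_T^d$ and Theorem 5. ∎

Finally, let $X=\ell_p$ with $1<p<\infty$. Here (2) holds with $q=\max\{p,2\}$ itself. Also $\lambda_k\ge\frac12k^{-1/q}$, by Lemma 5 for $p\le2$ and by the coordinate chain of Appendix B for $p>2$. The same proofs then lose only logarithms and constants depending on $p$.

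## A Proof of Lemma 3

Let $s=1+1/\log(e(T+1))$ and define

$$S(p)=\max_w\Big\{\langle w,p\rangle-\frac r2\|w\|_s^2\Big\},$$

where $w$ ranges over probability vectors. The function $\frac12\|\cdot\|_s^2$ is $(s-1)$-strongly convex for $\|\cdot\|_s$, and $\|\cdot\|_1\le e\|\cdot\|_s$ on $\mathbb R^{T+1}$. So the penalty is $(r/\Lambda)$-strongly convex for $\|\cdot\|_1$. The maximizer is therefore unique, equals $\nabla S(p)$, and has the Lipschitz property in part 1.

Part 2 follows by dropping the penalty, and by taking $w$ to be a vertex.

On the simplex, every partial derivative of the penalty lies in $[0,r]$. If $w_i>0$ and $p_i<\max_jp_j-r$, moving mass from $i$ to a largest entry increases the objective. Hence the maximizer is supported on the entries within $r$ of the maximum. This proves part 3. ∎

## B Proof of Lemma 6

Take $k$ disjoint groups of $m$ coordinates. Let $b_i$ be a uniformly random coordinate vector from group $i$, independently of the others, and let $u=k^{-1/p}\sum_ib_i$. For $\|y\|_p\le1$ we have $\mathbb E\langle b_i,y\rangle^2\le m^{-2/\max\{p,2\}}$. Hence $\lambda_k\ge k^{-1/p}$. The same construction works on the unit ball of $\ell_p$ for every finite $p$.

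For the cutting width we use a center-of-gravity method with a log-concave prior. We may assume $k\ge4$. Let $\sigma=(4/k)^{1/p}$ and $\rho=C\sigma\log(2k)$. Let $\pi$ be the product measure whose coordinates have density proportional to $e^{-|x/\sigma|^p}$.

The player maintains a polyhedron $P$, initially the whole sequence space, defined by finitely many finitely supported constraints. Let $\bar z$ be the barycenter of $\pi$ restricted to $P$. It is finitely supported, and all integrals below involve finitely many coordinates. Let $Q$ be the opponent's current set.

While $\operatorname{dist}(\bar z,Q)\ge\rho/2$, the player makes a *cut*. By separation and truncation, there is a finitely supported $a$ with $\|a\|_2\le1$ and $\langle a,\bar z-u\rangle\ge\rho/4$ for all $u\in Q$. The player intersects $P$ with $\{x:\langle a,x-\bar z\rangle\le0\}$ and recomputes $\bar z$. Once the distance is below $\rho/2$, it names a point of $Q$ within $\rho/2$ of $\bar z$. Every answer forces another cut, so it suffices to rule out $k$ cuts.

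Suppose $k$ cuts with normals $a_1,\dots,a_k$ have been made, and let $u\in Q$. For a log-concave distribution, each side of a hyperplane through the barycenter has mass at least $1/e$ (Grünbaum's inequality, see [11]). Thus

$$\pi(P)\le(1-1/e)^k.$$

On the other hand, $P\supseteq u+U$ for the symmetric set $U=\{x:|\langle a_i,x\rangle|\le\rho/4\text{ for all }i\}$. Under $\pi$, each $\langle a_i,x\rangle$ is centered and log-concave with variance at most $2\sigma^2$, so it has exponential tails at scale $\sigma$ [11]. For large $C$ this gives $\pi(U)\ge1/2$.

For $p\le2$ and real $x,y$ we have $|x+y|^p+|x-y|^p\le2|x|^p+2|y|^p$. The symmetry of $U$ and the convexity of the exponential now give

$$\pi(P)\ge\pi(u+U)\ge e^{-\|u\|_p^p/\sigma^p}\,\pi(U)\ge\tfrac12e^{-k/4}.$$

The two bounds on $\pi(P)$ contradict each other for $k\ge4$. Hence $\rho_k\le\rho$. ∎
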